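# Which Target Transform Is Optimal for Local Smoothers? A Small-Noise Law Between Variance Stabilization and the Cube Root

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of target transforms posits an idealized learner and, for noiseless targets, recovers the cube-root law of quantization. We determine the optimal transform for learners that are actually fitted to data: nearest-neighbor, kernel and local polynomial smoothers with a growing neighborhood and negligible smoothing bias. The optimum is taken over all monotone transforms and all monotone back-transforms, which may be discontinuous and may change with the sample size. The target is an increasing function of a signal plus independent noise, the signal has a smooth compactly supported density, and the noise has a Lipschitz log-density. Suppose that the noise is infinitely divisible, with five moments, zero skewness and excess kurtosis $\kappa$. As the sample size grows and then the noise shrinks, the optimal transform converges to the one with slope $(q^{1/3})^{t}(v^{-1/2})^{1-t}$, where $q$ is the density of the noiseless target, $v$ is the variance function, and $t=6\kappa/(6+7\kappa)$. We also obtain the minimal risk to second order. The same theorem covers multiplicative noise from the generalized beta family: for relative error over a wide range, a Box–Cox power is optimal to first order, and the exact second-order correction is a power of the density. Infinite divisibility cannot simply be dropped, since for some noise laws an oscillating transform gains a constant factor.

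## 1 Introduction

A regression model is often fitted to $h(Y)$ instead of $Y$, and its output is then converted to the original scale. Nuyts & Davis (2025) call the choice of $h$ the *target transformation problem*. Anonymous (2027) explains that choice through a balance between retransformation bias and resolution. In that analysis the learner returns the transformed conditional mean plus an error of prescribed size. When that size is fixed and the target is noiseless, the optimal slope is the cube root of the target density. The same paper finds that trained models violate this description, and names the allocation of a learner's error along the target range as the next question.

For a local smoother the allocation can be computed, and it removes the resolution effect at leading order. Doubling the slope of $h$ near some level also doubles the noise that the smoother averages there, so mapping back recovers nothing. It is then unclear whether the target density should influence the transform at all.

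We show that it does, for a different reason. Where $h$ is steeper than in its surroundings, large noise values are compressed relative to small ones, and the average becomes more robust. Where $h$ is flatter, they are amplified. One transform serves every level, so robustness can only be moved from some levels to others, and it should be moved to the levels that carry the loss.

We solve this allocation problem under the assumptions in the abstract. For unskewed, infinitely divisible noise of small scale, the solution is

$$h'\;\propto\;\big(q^{1/3}\big)^{t}\,\big(v^{-1/2}\big)^{1-t},\qquad t=\frac{6\kappa}{6+7\kappa}.\tag{1}$$

The two classical prescriptions, variance stabilization and cube-root companding, are thus the ends of one line, and the kurtosis of the noise selects a point on it. With constant variance the slope is $q^{1/6}$ for logistic noise and $q^{2/9}$ for Laplace noise. The exponent is always below $2/7$.

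A Taylor expansion over smooth transforms suggests (1), but the problem is not convex, and we give noise laws for which the suggestion is wrong. The main content of this paper is global optimality. Theorem 1 reduces all monotone pipelines to one variational problem. Theorem 2 solves that problem to second order and shows that every near-optimal transform has the stated shape.

## 2 Related Work

**Choosing a target transform.** The closest work is Anonymous (2027). It optimizes a leading-order risk for an idealized learner and uses the family $h'\propto q^{a}y^{-b}$ as a list of candidates. For multiplicative noise, we derive that family as the form of the unrestricted optimum and identify both exponents. Likelihood, additivity and constant variance are the classical criteria (Bartlett, 1947; Box & Cox, 1964; Tibshirani, 1988). They do not optimize original-scale risk.

**Retransformation.** Smearing corrects the back-transform for a given $h$ (Duan, 1983). Manning & Mullahy (2001) observed that residual kurtosis affects the comparison between log-scale and raw-scale estimators. We optimize the transform and the correction jointly.

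**Estimation from one average.** The quantity $V_H$ below is the classical variance of a moment estimator. Dasarathan & Tepedelenlioglu (2013) study it for a given nonlinearity in sensor networks. Li & Hastie (2007) and Li (2009) minimize it over powers when estimating the scale of a stable law, and our criterion for the Box–Cox power is theirs. We minimize its average over levels among all monotone functions.

**Quantization and tools.** The cube-root law is due to Panter & Dite (1951). Our lower bound uses the zero-bias distribution of Goldstein & Reinert (1997) and its known factorization for infinitely divisible laws (see Arras & Houdré, 2019). The compactness argument follows the usual pattern of $\Gamma$-convergence. A Fisher-information correction in a wide-range limit also occurs in Bickel (1981).

## 3 The Risk of a Trained Smoother

**Setup.** We use the transformation model
$$Y=T(Z),\qquad Z=\theta(X)+\varepsilon .$$
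Here $T$ is continuous and strictly increasing, $\varepsilon$ is independent of $X$, and $\mathbb E|T(\varepsilon)|<\infty$. Additive noise corresponds to a linear $T$, and multiplicative noise to $T=\exp$. The function $\theta$ takes values in a compact interval $\Theta$, and $\theta(X)$ has a density that is positive almost everywhere on $\Theta$. The conditional mean is $\mu(x)=\tau(\theta(x))$, where $\tau(\theta)=\mathbb E\,T(\theta+\varepsilon)$. Training targets $Y_1,\dots,Y_n$ are drawn independently at fixed design points $x_i$, and we write $\theta_i=\theta(x_i)$.

**Assumption N (Noise tails).** *$\varepsilon$ has a positive density $p$, and $\log p$ is $L$-Lipschitz for some $L$.*

**Definition 1 (Local smoother).** *Trained on $h(Y)$, the learner outputs $\hat s(x)=\sum_i w_i(x)h(Y_i)$. The weights sum to one and do not depend on the targets. For some $k=k_n\to\infty$ and some $C_0\ge1$:*

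*(a) at each $x$, at most $C_0k$ weights are nonzero, and $|w_i(x)|\le C_0/k$;*

*(b) $\delta_n=\sup_x\max\{|\theta_i-\theta(x)|:w_i(x)\ne0\}\to0$;*

*(c) $k\sum_iw_i(x)^2\to\omega(x)$ for almost every $x$.*

*The smoother is variance-dominated if also $\sup_x|\sum_iw_i(x)(\theta_i-\theta(x))|+\delta_n^2=o(k^{-1/2})$.*

On a regular design in dimension $d$, the $k$-nearest-neighbor rule has $\omega=1$, and it is variance-dominated if $\theta$ is Lipschitz and $k=o(n^{2/(d+2)})$. For local linear regression with a standard compactly supported kernel and $\theta\in C^2$, the condition is $k=o(n^{4/(d+4)})$.

A *pipeline* is a pair of nondecreasing real functions $(h,g)$, and it predicts $\hat y=g(\hat s)$. Plain inversion and smearing with a fixed residual law are special cases. The risk is
$$R_n(h,g)=\mathbb E\big[W(X)(\hat y(X)-\mu(X))^2\big],$$
with $W$ bounded between positive constants. The choice $W=1$ gives excess squared error, and $W=\mu^{-2}$ gives relative error.

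Write $H=h\circ T$, and let $\mathcal H$ be the set of nonconstant nondecreasing functions in $L^2(p)$. For $H\in\mathcal H$ put
$$m_H(\theta)=\mathbb EH(\theta+\varepsilon),\qquad V_H(\theta)=\frac{\operatorname{Var}H(\theta+\varepsilon)}{m_H'(\theta)^2},\qquad \mathcal R_\rho[H]=\int\rho\,V_H .$$
The *error weight* $\rho$ is defined by $\rho(\theta)\,d\theta=\mathbb E[W(X)\,\omega(X)\,\tau'(\theta)^2;\ \theta(X)\in d\theta]$.

**Theorem 1 (Risk of the best pipeline).** *Under N, every local smoother satisfies*
$$\liminf_{n\to\infty}\;k\inf_{h,g}R_n(h,g)\;\ge\;\inf_{H\in\mathcal H}\mathcal R_\rho[H].$$
*If the smoother is variance-dominated, the limit exists and equality holds. In that case also $k\inf_gR_n(h,g)\to\mathcal R_\rho[H]$ for each fixed $h$ with $H\in\mathcal H$, and this value is attained by $g=\tau\circ m_H^{-1}$ with its argument clipped to $m_H(\Theta)$.*

The upper bound is the delta method. The lower bound has the infimum inside the limit, so it also covers transforms with rare huge values and back-transforms that round to a fine grid (Appendix A).

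## 4 The Optimal Transform

At a single level, $V_H$ would be minimized by the score of the noise centered at that level. A transform must compromise between levels. The following condition makes the best compromise computable.

Fix $\lambda\in\mathbb R$ with $\mathbb Ee^{\lambda\varepsilon}<\infty$. Let $u$ be the function with
$$u'(z)=e^{\lambda z}/\mathbb Ee^{\lambda\varepsilon},\qquad \mathbb Eu(\varepsilon)=0 .$$
For $T=\exp$ this is the Box–Cox transform with power $\lambda$. Put $V_0=\mathbb Eu(\varepsilon)^2$ and $K_u(z)=\int_z^\infty up\ge0$. Let $\varepsilon_\lambda$ have the tilted density $u'p$, and let $\varepsilon^*$ have density $u'K_u/V_0$. For $\lambda=0$ and centered noise, $\varepsilon^*$ has the zero-bias distribution.

**Assumption D (Divisibility).** *For some $\lambda$, $\mathbb E[\varepsilon^2u(\varepsilon)^2]<\infty$ and $\varepsilon^*$ has the law of $\varepsilon_\lambda+J$, where $J$ is independent of $\varepsilon_\lambda$, $\mathbb EJ=0$ and $\mathbb E|J|^3<\infty$.*

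Let $\dot u$ be the mean-zero function with $\dot u'(z)=(z-\mathbb E\varepsilon_\lambda)u'(z)$, and define
$$A=V_0\,\mathbb EJ^2,\qquad B=\mathbb E\dot u(\varepsilon)^2,\qquad \alpha=\frac{A}{2(A+B)}.$$
Under N and D we have $0<\alpha<1/2$. Moreover $\lambda$ is the unique minimizer of
$$V(r)=\frac1{r^2}\Big(\frac{\mathbb Ee^{2r\varepsilon}}{(\mathbb Ee^{r\varepsilon})^2}-1\Big),\qquad V(0)=\operatorname{Var}\varepsilon,\tag{2}$$
and $V_0=V(\lambda)$. Here $V(r)=\infty$ when $\mathbb Ee^{2r\varepsilon}=\infty$.

**Proposition 1 (Noise laws that satisfy D).** *(i) Let $\varepsilon$ satisfy N and be infinitely divisible, with mean $0$, variance $1$, $\mathbb E\varepsilon^3=0$ and $\mathbb E|\varepsilon|^5<\infty$. Put $\kappa=\mathbb E\varepsilon^4-3$. Then D holds with*
$$\lambda=0,\qquad A=\frac\kappa3,\qquad B=\frac{2+\kappa}4,\qquad\alpha=\frac{2\kappa}{6+7\kappa}.$$
*(ii) If $\varepsilon$ is a nonconstant affine function of $\log(G_a/G_b)$, where $G_a,G_b$ are independent gamma variables of any shapes $a,b>0$, then N and D hold.*

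Part (i) gives $\alpha=1/6$ for logistic noise, $2/9$ for Laplace noise, and $2/(\nu+3)$ for Student noise with $\nu>5$ degrees of freedom. All three are infinitely divisible (Steutel & van Harn, 2004). In part (ii), $e^\varepsilon$ ranges over the generalized beta distributions of the second kind (GB2; McDonald, 1984). These include the Burr, Dagum, Lomax and log-logistic laws used for incomes and insurance claims.

Call a probability density $\rho$ *regular* if $\rho\in C^2(\mathbb R)$ and $U=\{\rho>0\}$ is a bounded interval. Its Fisher information $\mathcal I(\rho)=\int_U\rho'^2/\rho$ is finite, because $\rho'^2\le2\rho\sup|\rho''|$. Put $\rho_\ell(\theta)=\rho(\theta/\ell)/\ell$, so that $\ell$ measures the spread of the signal in units of the noise.

**Theorem 2 (Optimum over all monotone transforms).** *Assume N and D, let $\rho$ be regular, and let $\ell\to\infty$.*

*(i) The minimal risk is*
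$$\inf_{H\in\mathcal H}\mathcal R_{\rho_\ell}[H]=V_0-\frac{A^2}{4(A+B)}\,\frac{\mathcal I(\rho)}{\ell^2}+o(\ell^{-2}).\tag{3}$$

*(ii) For $\beta\in\mathbb R$ and $\delta>0$, the transform with slope $H'(z)=e^{\lambda z}(\rho(z/\ell)+\delta)^\beta$ satisfies*
$$\lim_{\delta\downarrow0}\lim_{\ell\to\infty}\ell^2\big(\mathcal R_{\rho_\ell}[H]-V_0\big)=(A+B)\big[(\beta-\alpha)^2-\alpha^2\big]\mathcal I(\rho).$$

*(iii) If $H_\ell\in\mathcal H$ attains (3), there are constants $c_\ell>0$ such that, for each $t>0$ and locally uniformly in $x\in U$,*
$$c_\ell\,\frac{H_\ell(\ell x+t)-H_\ell(\ell x)}{\int_{\ell x}^{\ell x+t}e^{\lambda z}\,dz}\;\longrightarrow\;\rho(x)^\alpha .$$

*Proof sketch.* Put $f=e^{-\lambda\theta}m_H'$. Projecting $H(\theta+\varepsilon)$ onto $1$ and $u(\varepsilon)$ and using D gives the exact identity
$$V_H(\theta)=V_0\Big(\frac{\mathbb Ef(\theta+J)}{f(\theta)}\Big)^2+\eta(\theta)^2,\tag{4}$$
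where $\eta$ is the normalized residual. Because $f>0$ and $J$ is a mean-zero random variable, oscillations of $f$ cannot lower the first term on average. This forces $\eta$ to be small, which makes $\log f$ converge on the scale $\ell$. If $\xi$ is the derivative of the limit, the first term costs at least $A\int(\rho\xi^2-\rho'\xi)$ and the second at least $B\int\rho\xi^2$. The sum is smallest at $\xi=\alpha\rho'/\rho$.

**Corollary 1 (The kurtosis law).** *Let $Y=T_0(\vartheta(X)+\sigma\varepsilon)$, with $\varepsilon$ as in Proposition 1(i) and with $\vartheta(X)$ having a regular density. Let $T_0\in C^3$ have $T_0'>0$ and bounded $T_0'''$, or let $T_0=\exp$ and $\mathbb Ee^{c|\varepsilon|}<\infty$ for some $c>0$. Let $q$ be the density of $T_0(\vartheta(X))$, put $v=(T_0'\circ T_0^{-1})^2$, and let $\rho$ be the probability density proportional to $(qv^{3/2})\circ T_0$.*

*Take squared error and a variance-dominated smoother with $\omega=1$. Let $n\to\infty$ and then $\sigma\to0$. The risk of the best pipeline, divided by that of the variance-stabilizing transform $T_0^{-1}$ with its best back-transform, is*
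$$1-\frac{\kappa^2}{18+21\kappa}\,\sigma^2\,\mathcal I(\rho)+o(\sigma^2).$$
*Every family of transforms attaining this value converges, after affine normalization and locally uniformly on $\{q>0\}$, to the transform with slope (1).*

For $v(y)=y^2$, the slope (1) is $q^\alpha y^{-(1-3\alpha)}$, which lies between the logarithm and the cube-root law. Theorem 2 also applies when the noise is fixed and the range is wide.

**Corollary 2 (Multiplicative noise).** *Let $Y=\mu(X)e^\varepsilon$, where $e^\varepsilon$ is GB2 with mean one and $\log\mu(X)$ has density $\rho_\ell$ for a regular $\rho$. Take relative error and a variance-dominated smoother with $\omega=1$. Then $\lim_nk\inf_{h,g}R_n$ is given by (3). In particular, the Box–Cox power that minimizes (2) is within $O(\ell^{-2})$ of the best pipeline. In the sense of Theorem 2(iii), the optimal slope is $q(y)^\alpha y^{\lambda+\alpha-1}$, where $q$ is the density of $\mu(X)$.*

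For Lomax noise with tail index 3, formula (2) gives $3$ for raw targets, about $2.04$ for the logarithm, and about $1.72$ at the optimal power $\lambda\approx0.35$. The transform that makes the noise additive is therefore not optimal in general.

## 5 How Much Can a Transform Gain?

**Ranking the usual candidates.** Consider $Y=\mu(X)+\sigma\varepsilon$ in the setting of Corollary 1, with each transform given its best back-transform. By Theorem 2(ii), the slope $(q+\delta)^\beta$ changes the risk relative to raw targets by the following multiple of $\sigma^2\mathcal I(q)$, as $\sigma\to0$ and then $\delta\to0$.

| Transform | $\beta$ | Relative change in risk |
|---|---|---|
| Raw targets | $0$ | $0$ |
| Optimal | $2\kappa/(6+7\kappa)$ | $-\kappa^2/(18+21\kappa)$ |
| Cube root | $1/3$ | $(6-5\kappa)/108$ |
| Uniform quantile | $1$ | $(2+\kappa)/4$ |

At this order the cube root improves on raw targets exactly when $\kappa>6/5$, and the uniform quantile transform is always worse than both. Anonymous (2027) reports a similar ordering on real data, although for learners outside Definition 1.

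**A bound at every noise level.** For symmetric noise, identity (4) limits the gain without any expansion.

**Proposition 2.** *Let $\varepsilon$ be symmetric and as in Proposition 1(i). For every regular $\rho$ and every $H\in\mathcal H$,*
$$\mathcal R_\rho[H]\ge1-\kappa\,\mathcal I(\rho)/12 .$$

In the additive model, no pipeline can therefore remove more than a fraction $\kappa\sigma^2\mathcal I(q)/12$ of the limiting risk of raw targets, whatever the value of $\sigma$.

## 6 What Changes Without the Assumptions?

**Noise that is not divisible.** The formula for $\alpha$ has a pole at $\kappa=-6/7$. The pole marks an instability.

**Proposition 3 (Oscillating transforms).** *Let $\varepsilon$ be symmetric, satisfy N, and have variance $1$ and characteristic function $\hat p$. Suppose that for some $t>0$*
$$Q(t)=1-\hat p(t)^2+3t^2\hat p(t)^2+4t\,\hat p(t)\hat p'(t)<0 .$$
*Then for small $\gamma>0$, the transform $H(z)=z+\gamma\sin tz$ satisfies $\lim_\ell\mathcal R_{\rho_\ell}[H]<1$ for every regular $\rho$. The hypothesis holds whenever $\kappa<-6/7$. It also holds for some laws with all moments finite and arbitrarily large $\kappa$.*

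For these laws the conclusion of Corollary 1 fails at leading order. No lower bound on the kurtosis can replace infinite divisibility.

**Plain inversion.** With $g=h^{-1}$ and a fixed number of neighbors, the retransformation bias enters at the same order as the effect above. A density power is again optimal, although here we compare only fixed smooth transforms.

**Proposition 4 (Fixed neighborhoods).** *Let $Y=\mu(X)+\sigma\varepsilon$, where $\mu(X)$ has a regular density $q$. Let $\varepsilon$ have mean $0$, variance $1$, zero skewness, excess kurtosis $\kappa$ and a finite fifth absolute moment. Fix $k\ge2$ and $h\in C^5(\mathbb R)$ with $h'>0$, and put $\phi=\log h'$. Suppose that $\mu$ at the $k$ nearest neighbors of $x$ converges uniformly to $\mu(x)$. Then, as $n\to\infty$, the excess risk of the $k$-nearest-neighbor rule with $g=h^{-1}$ tends to*
$$\frac{\sigma^2}k+\sigma^4\,\frac{(k-1)D_k}{k^3}\Big[\int q\Big(\phi'-\alpha_k\frac{q'}q\Big)^2-\alpha_k^2\,\mathcal I(q)\Big]+O(\sigma^5),$$
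*where*
$$D_k=\frac{3k(k+1)+(7k-11)\kappa}{12}>0,\qquad\alpha_k=\frac{6k+2(k+1)\kappa}{3k(k+1)+(7k-11)\kappa}.$$

Gaussian noise gives $\alpha_k=2/(k+1)$. The leading shift caused by retransformation is then $\frac{\sum_i(Y_i-\bar Y)^2}{k(k+1)}\cdot\frac{q'}{q}$, which is Tweedie's shrinkage correction (Efron, 2011) with an estimated variance. At fixed $\kappa$, we have $\alpha_k\to0$ as $k\to\infty$. Large neighborhoods thus need a corrected back-transform to obtain the gain in Corollary 1.

## 7 Discussion

**What is proved.** Theorems 1 and 2 optimize over all monotone pipelines, with $n\to\infty$ taken before $\ell\to\infty$. The noise law alone fixes $\lambda$, which can change the risk by a large factor. The target density enters at order $\ell^{-2}$, so its effect is small when the signal is wide relative to the noise.

**Scope.** The pipelines may depend on the joint law and on $n$, but not on the training noise. We do not analyze the estimation of $\lambda$, $\kappa$ or $q$. The lower bound holds for every local smoother, whereas attaining it requires negligible smoothing bias, so gains from making the regression function easier to approximate are not described. Learners whose weights depend on the targets, including boosted trees and trained networks, are outside Definition 1. Assumption N excludes Gaussian noise, for which the Cramér–Rao inequality shows that an affine $H$ minimizes $V_H$ at every level. This agrees with (1) at $\kappa=0$.

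## 8 Conclusion

For variance-dominated local smoothers and noise satisfying N and D, we identified the best monotone target transform in the limit of a wide signal range. On the latent scale, its slope is an exponential chosen by the noise, multiplied by a power of the error weight. For unskewed, infinitely divisible noise, this places the optimum between variance stabilization and the cube-root law, at a point set by the kurtosis.

## A Proofs

Throughout, $s=-p'/p$ is the score, so $|s|\le L$. Norms and orthogonality refer to $L^2(p)$ unless stated otherwise. Assumption N gives
$$e^{-L|t|}p(z)\le p(z-t)\le e^{L|t|}p(z).\tag{5}$$

**Lemma 1.** *Let $H\in L^1(p)$ be nondecreasing.*

*(i) If $\mathbb E\psi(\varepsilon)=0$ and $\psi(\varepsilon)H(\theta+\varepsilon)$ is integrable, then $\mathbb E[\psi(\varepsilon)H(\theta+\varepsilon)]=\int K_\psi(z-\theta)\,dH(z)$, where $K_\psi(z)=\int_z^\infty\psi p$.*

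*(ii) $m_H'(\theta)=\mathbb E[s(\varepsilon)H(\theta+\varepsilon)]=\int p(z-\theta)\,dH(z)$. If $H$ is nonconstant, then $m_H'>0$ and $\log m_H'$ is $L$-Lipschitz.*

*(iii) If $H\in L^2(p)$ and $\mathcal E\subset L^2(p)$ is a translation-invariant subspace, then moving $\theta$ by $t$ changes $\operatorname{dist}(H(\theta+\cdot),\mathcal E)$ by a factor of at most $e^{L|t|/2}$.*

*Proof.* For (i), write $H(\theta+z)-H(\theta)$ as an integral against $dH$ and apply Fubini's theorem. For (ii), differentiate $\int H(z)p(z-\theta)\,dz$, using (5) for domination, and note that $K_s=p$. The Lipschitz bound and (iii) follow from (5). □

In particular, $\tau=m_T$ has a positive continuous derivative.

### Theorem 1

Definition 1 gives $\sum_i|w_i|\le C_0^2$ and $C_0^{-1}\le k\sum_iw_i^2\le C_0^3$. By (5), the density of each $Z_i=T^{-1}(Y_i)$ is within a constant factor of $p$.

For the lower bound, take any pipelines $(h_n,g_n)$. Pass to a subsequence along which $kR_n$ converges to its lower limit, which we may assume is finite. Then $R_n\to0$. Increasing affine changes of $H_n=h_n\circ T$ can be absorbed into $g_n$, because the weights sum to one.

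*Step 1: a limiting transform.* Let $z_0$ be the median of $\varepsilon$, and arrange that $H_n(z_0)=0$. Suppose that $\mathbb P(H_n(\varepsilon)\ne0)\le1/k$. Then at each $x$ the prediction equals $g_n(0)$ with probability at least $(1-C/k)^{C_0k}$, which is bounded below. Since $\operatorname{Var}\mu(X)>0$ and $R_n\to0$, this happens for only finitely many $n$. For all other $n$ we can rescale $H_n$ so that
$$\mathbb E\min\{H_n(\varepsilon)^2,k\}=1.\tag{6}$$

Let $\bar H_n$ be $H_n$ clipped to $[-\sqrt k,\sqrt k]$. These functions are monotone and have norm one, so they are uniformly bounded on compact sets. Hence $H_n=\bar H_n$ on each compact set for large $n$. By Helly's theorem and Fatou's lemma, a subsequence converges pointwise to a nondecreasing $H\in L^2(p)$. Boundedness in $L^2(p)$ gives $\bar H_n\to H$ in $L^1(p)$. Thus $m_{\bar H_n}\to m:=m_H$ uniformly on $\Theta$.

*Step 2: the back-transform.* Put $G_n(t)=\inf\{y:g_n(y)\ge\tau(t)\}\in[-\infty,\infty]$. We claim that $G_n\to m$ on the interior of $\Theta$.

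The sum $\sum_iw_i\bar H_n(Z_i)$ has variance $O(1/k)$ and mean $m(\theta(x))+o(1)$, uniformly in $x$. By (6), with probability bounded below, no observation with nonzero weight is clipped. So there is $c>0$ such that, for every $\gamma>0$, all large $n$ and all $x$,
$$\mathbb P\big(|\hat s(x)-m(\theta(x))|\le\gamma\big)\ge c.$$

Suppose that $G_n(t)\ge m(t)+3\gamma$ infinitely often at an interior point $t$. Choose $r>0$ with $t+2r\in\Theta$ and $m(t+2r)\le m(t)+\gamma$. Whenever $\theta(x)\in[t+r,t+2r]$, with probability at least $c$ we have $\hat s<G_n(t)$, and hence $\hat y<\tau(t)$. But $\mu(x)\ge\tau(t+r)$, which contradicts $R_n\to0$. The case $G_n(t)\le m(t)-3\gamma$ is symmetric. This proves the claim. The convergence is locally uniform, because $G_n$ is monotone and $m$ is continuous.

*Step 3: the output cannot be too concentrated.* Let $P_{n,x}(y)=\sup_a\mathbb P(|\sqrt k\,\hat s(x)-a|\le y)$. We first show that, for some $y_0>0$,
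$$P_{n,x}(y_0)\le1-y_0\quad\text{for all $x$ and all large $n$.}\tag{7}$$

Put $D_i=\sqrt k\,w_i(H_n(Z_i)-H_n(Z_i'))$, where $Z_i'$ is an independent copy of $Z_i$. If $P_{n,x}(y)>1-y$ with $y<1/3$, then for $|t|\le1$,
$$(1-3y)^2\le\big|\mathbb Ee^{\mathrm it\sqrt k\hat s}\big|^2\le\exp\Big(-\sum_i\mathbb E(1-\cos tD_i)\Big).$$
Since $\int_0^1(1-\cos tD)\,dt\ge\min(D^2,1)/7$, it follows that
$$\sum_i\mathbb E\min(D_i^2,1)\le-14\log(1-3y).$$
On the other hand,
$$\min(D_i^2,1)\ge C_0^{-2}\,kw_i^2\,\min\{(H_n(Z_i)-H_n(Z_i'))^2,k\}.$$
Given $Z_i$, the copy $Z_i'$ lies on the other side of $z_0$ with probability bounded below, and then $|H_n(Z_i)-H_n(Z_i')|\ge|H_n(Z_i)|$. By (5) and (6), $\sum_i\mathbb E\min(D_i^2,1)$ is therefore bounded below by a positive constant. This proves (7).

If $H$ is nonconstant, there is a sharp bound. Put $S(\theta)^2=\operatorname{Var}H(\theta+\varepsilon)$ and
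$$F_x(y)=2\Phi\Big(\frac{y}{\sqrt{\omega(x)}\,S(\theta(x))}\Big)-1,$$
where $\Phi$ is the standard normal distribution function. Then, for almost every $x$,
$$\limsup_n\,\sup_{y\ge0}\,[P_{n,x}(y)-F_x(y)]\le0.\tag{8}$$

To see this, fix a large $r$. Condition on the set of indices with $|Z_i|>r$ and on the values of those $Z_i$. The remaining terms of $\sqrt k\,\hat s$ are independent and bounded by $O(k^{-1/2})$. Their total conditional variance converges in probability to
$$\omega(x)\,\mathbb P(|\theta+\varepsilon|\le r)\operatorname{Var}\big(H(\theta+\varepsilon)\,\big|\,|\theta+\varepsilon|\le r\big),\qquad\theta=\theta(x).$$
The conditioned terms only shift the center $a$. Apply the Berry–Esseen inequality conditionally and let $r\to\infty$ to obtain (8).

*Step 4: averaging over levels.* Fix $t>0$ and put
$$d_n(\theta)=\tfrac12\sqrt k\,\big[G_n(\theta+t/\sqrt k)-G_n(\theta-t/\sqrt k)\big]\ge0,$$
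with $d_n=\infty$ if either value is infinite. For smooth $\zeta$ compactly supported in the interior of $\Theta$, moving the difference onto $\zeta$ and using Step 2 gives $\int\zeta d_n\to t\int\zeta m'$. Approximation in $L^1$ then gives
$$\limsup_n\int\zeta\min(d_n,r)\le t\int\zeta m'\qquad\text{for all }r>0\text{ and }0\le\zeta\in L^1(\Theta).\tag{9}$$

With $\theta=\theta(x)$, let $E_n(t)$ be the event $\tau(\theta-t/\sqrt k)\le\hat y<\tau(\theta+t/\sqrt k)$. On this event $G_n(\theta-t/\sqrt k)\le\hat s\le G_n(\theta+t/\sqrt k)$, so its probability at $x$ is at most $P_{n,x}(d_n(\theta))$. Off this event,
$$k(\hat y-\mu)^2\ge(1-o(1))\,t^2\tau'(\theta)^2,\tag{10}$$
uniformly in $x$ and in bounded $t$.

If $H$ were constant, (9) would give $d_n\to0$ in measure. Then (7) and (10) would give $\liminf kR_n\ge ct^2$ for every $t$, which is impossible. Hence $H\in\mathcal H$.

The function $F_x$ is increasing and concave on $[0,\infty)$. With $y=tm'(\theta)$,
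$$F_x(d_n)\le F_x(y)+F_x'(y)\big(\min(d_n,r)-y\big)+1-F_x(r).$$
Put $\varpi=W(X)\tau'(\theta(X))^2$. Multiply by $\varpi$, average over $X$, use (8) and (9), and let $r\to\infty$. This gives
$$\liminf_n\mathbb E\big[\varpi\,\mathbf 1_{E_n(t)^c}\big]\ge\mathbb E\big[2\varpi\,\Phi\big(-t/\sqrt{\omega V_H}\big)\big].$$
Integrate against $2t\,dt$ over $[0,t_0]$, use (10) and Fatou's lemma, and let $t_0\to\infty$. We obtain
$$\liminf kR_n\ge\mathbb E[\varpi\,\omega\,V_H]=\mathcal R_\rho[H].$$
If $h_n$ is a fixed transform with $h_n\circ T\in\mathcal H$, the limit in Step 1 is an increasing affine image of it, and so has the same $V_H$.

*Step 5: attainment.* Let the smoother be variance-dominated, and fix $H\in\mathcal H$ and the stated $g$. Put $U_n=\sqrt k\,(\hat s(x)-m_H(\theta(x)))$. By Lemma 1, $m_H'$ is Lipschitz on $\Theta$, so $\mathbb EU_n\to0$ uniformly in $x$. The variance of $U_n$ is uniformly bounded and tends to $\omega S^2$ for almost every $x$.

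Split $H$ into a bounded part and a part of small norm. After centering, the first contributes bounded fourth moments and the second a small second moment. Hence $U_n^2$ is uniformly integrable. The function $g$ is Lipschitz, with derivative $\tau'(\theta)/m_H'(\theta)$ at $m_H(\theta)$ for interior $\theta$. Therefore $k\,\mathbb E(\hat y(x)-\mu(x))^2\to\omega\,\tau'^2V_H$ for almost every $x$, with a uniform bound. Dominated convergence completes the proof. □

### Identity (4) and the constants

Assume N and D. Lemma 1(i) with $\psi=H=u$ gives $\int u'K_u=V_0$, so $\varepsilon^*$ is well defined. Since $|u|$ is bounded away from zero at infinity and $u'=1+\lambda u$, both $\varepsilon$ and $\varepsilon_\lambda$ have finite variance. Also $|\dot u(z)-\dot u(0)|\le(|z|+C)|u(z)-u(0)|$, so $\dot u\in L^2(p)$. Applying Lemma 1(i) to the two monotone parts of $\dot u$ gives
$$\mathbb E[u\dot u]=\int K_u\dot u'=V_0(\mathbb E\varepsilon^*-\mathbb E\varepsilon_\lambda)=0.$$
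Thus $\dot u$ is orthogonal to the translation-invariant space $\mathcal E=\operatorname{span}\{1,u\}$.

In terms of densities, D says that $K_u(z)=V_0\,\mathbb E[e^{-\lambda J}p(z-J)]$. This holds for every $z$, because both sides are continuous, the right side by (5). For $H\in\mathcal H$, write $m=m_H$ and put
$$f(\theta)=e^{-\lambda\theta}m'(\theta),\qquad\Lambda(\theta)=\frac{\mathbb Ef(\theta+J)}{f(\theta)},\qquad\eta(\theta)=\frac{\operatorname{dist}(H(\theta+\cdot),\mathcal E)}{m'(\theta)}.$$
Lemma 1 and Tonelli's theorem give $\mathbb E[u(\varepsilon)H(\theta+\varepsilon)]=V_0\,m'(\theta)\Lambda(\theta)$. Hence
$$\frac{H(\theta+\cdot)-m(\theta)}{m'(\theta)}=\Lambda(\theta)\,u+r_\theta,\qquad r_\theta\perp\mathcal E,\qquad\|r_\theta\|=\eta(\theta).\tag{11}$$
Taking squared norms proves (4). Pairing (11) with $s$ and using $\mathbb E[su]=\int pu'=1$ gives
$$|\Lambda-1|\le L\eta.\tag{12}$$
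For every $\psi\perp\mathcal E$, (11) also gives
$$\big|e^{-\lambda\theta}\,\mathbb E[\psi(\varepsilon)H(\theta+\varepsilon)]\big|\le\|\psi\|\,\eta(\theta)f(\theta).\tag{13}$$

If $J$ were zero, then $K_u=V_0p$, and $u=V_0s$ would be bounded, which it is not. So $A>0$. Since $B>0$, we get $0<\alpha<1/2$. Finally, if $V(r)<\infty$, the transform with slope $e^{rz}$ has $V_H\equiv V(r)$. For $r\ne\lambda$, identity (4) and Jensen's inequality give $V(r)\ge V_0(\mathbb Ee^{(r-\lambda)J})^2>V_0$. □

### Theorem 2

*Part (ii).* Put $F=(\rho+\delta)^\beta$. This function is bounded between positive constants and has two bounded continuous derivatives. Up to a constant factor, $H'(z)=u'(z)F(z/\ell)$, so $H\in\mathcal H$. At $\theta=\ell x$ we have $f(\theta)=\mathbb EF(x+\varepsilon_\lambda/\ell)$. Since $\mathbb EJ=0$, Taylor's formula gives
$$\ell^2V_0\big(\Lambda(\ell x)^2-1\big)\to A\,F''(x)/F(x).$$
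Next,
$$\ell\Big[e^{-\lambda\theta}\big(H(\theta+z)-H(\theta)\big)-F(x)\big(u(z)-u(0)\big)\Big]\to F'(x)\int_0^zt\,u'(t)\,dt.$$
The left side is dominated by $C|z|\,|u(z)-u(0)|$, so the convergence holds in $L^2(p)$. The last integral equals $\dot u$ modulo $\mathcal E$. Therefore $\ell^2\eta(\ell x)^2\to B\,F'(x)^2/F(x)^2$.

Both convergences are bounded uniformly in $x$. With $\Psi=\log F$, identity (4) and an integration by parts give
$$\ell^2(\mathcal R_{\rho_\ell}[H]-V_0)\to\int\big[(A+B)\rho\,\Psi'^2-A\rho'\Psi'\big].$$
Substituting $\Psi'=\beta\rho'/(\rho+\delta)$ and letting $\delta\downarrow0$ gives $[(A+B)\beta^2-A\beta]\,\mathcal I(\rho)$, which is (ii). The choice $\beta=\alpha$ proves the upper bound in (i).

For the lower bound, take any $H_\ell\in\mathcal H$, along a sequence on which $\Gamma_\ell=\ell^2(\mathcal R_{\rho_\ell}[H_\ell]-V_0)$ is bounded above. We drop the index $\ell$ from functions. Constants do not depend on $H_\ell$ or $\ell$.

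*Step 1: the residual controls increments.* Put $\phi=\log f$ and $\Delta_t(\theta)=\phi(\theta+t)-\phi(\theta)$. By Lemma 1, $\phi$ is Lipschitz with constant $L'=L+|\lambda|$. The bounded function
$$\psi_t(z)=e^{-\lambda t}s(z-t)\,p(z-t)/p(z)-s(z)$$
satisfies $\mathbb E[\psi_t(\varepsilon)H(\theta+\varepsilon)]=e^{-\lambda t}m_H'(\theta+t)-m_H'(\theta)$. This vanishes for $H=1$ and for $H=u$, so $\psi_t\perp\mathcal E$. By (13), $|e^{\Delta_t}-1|\le\|\psi_t\|\eta$. Hence
$$|\Delta_t(\theta)|\le\min\{L'|t|,\ C_t\,\eta(\theta)\},\tag{14}$$
with $C_t$ locally bounded in $t$. Define
$$\chi(x)=\int_0^1\phi(\ell x+t)\,dt,\qquad N(x)=\ell\,\eta(\ell x).$$
By (14),
$$|\chi(x)-\phi(\ell x)|\le C\eta(\ell x),\qquad|\chi'(x)|\le CN(x).\tag{15}$$

*Step 2: the basic inequality.* Let $K_J(t)=\mathbb E(J-t)_+$ for $t\ge0$, and $K_J(t)=\mathbb E(t-J)_+$ for $t<0$. Then $\int K_J=\mathbb EJ^2/2$ and $\int|t|K_J=\mathbb E|J|^3/6<\infty$. Since $\mathbb EJ=0$, Taylor's formula gives $\mathbb E\rho_\ell(\cdot-J)-\rho_\ell=K_J*\rho_\ell''$. Consequently
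$$\ell^2\!\int\rho_\ell\,\mathbb E\Delta_J=\int\rho''(x)\int K_J(t)\,\phi(\ell x+t)\,dt\,dx=-\frac{\mathbb EJ^2}2\int\rho'\chi'+\int\rho''b,$$
where $b(x)=\int K_J(t)[\phi(\ell x+t)-\chi(x)]\,dt$. By (14), $b$ is uniformly bounded. By dominated convergence, $b(x)\to0$ wherever $\eta(\ell x)\to0$.

Put $\Omega(y)=e^y-1-y\ge0$. Then
$$\Lambda^2-1\ge2(\Lambda-1)=2\,\mathbb E\Delta_J+2\,\mathbb E\Omega(\Delta_J),$$
and (4) gives
$$\Gamma_\ell\ge-A\int\rho'\chi'+2V_0\int\rho''b+2V_0\,\mathbb E\int\rho(x)\,\ell^2\,\Omega(\Delta_J(\ell x))\,dx+\int\rho N^2.\tag{16}$$

*Step 3: compactness.* By (15) and the Cauchy–Schwarz inequality, $|\int\rho'\chi'|\le C\,\mathcal I(\rho)^{1/2}\|N\|_{L^2(\rho)}$. Thus
$$\Gamma_\ell\ge\|N\|_{L^2(\rho)}^2-C\|N\|_{L^2(\rho)}-C,$$
so $N$ and $\chi'$ are bounded in $L^2(\rho)$. Pass to a subsequence on which $\chi'\rightharpoonup\xi$ weakly in $L^2(\rho)$.

For each compact $U_0\subset U$ we have $\int_{\ell U_0}\eta^2\,d\theta=O(1/\ell)$. Lemma 1(ii) and (iii) give $\eta(\theta)^2\le C\int_\theta^{\theta+1}\eta^2$. Hence
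$$\eta(\ell x)\to0\quad\text{locally uniformly on }U.\tag{17}$$
It follows that $\int\rho''b\to0$. Since $\rho'/\rho\in L^2(\rho)$, we also have $\int\rho'\chi'\to\int\rho'\xi$.

*Step 4: the third term of (16).* Fix $t$ and $\zeta\in C_c^\infty(U)$. Then
$$\int\zeta(x)\,\ell\Delta_t(\ell x)\,dx=\int\phi(\ell x)\,\ell\,[\zeta(x-t/\ell)-\zeta(x)]\,dx.$$
By (15) and (17), replacing $\phi(\ell x)$ by $\chi(x)$ changes this by $o(1)$. After the replacement, it equals
$$\int\chi'(x)\int_0^t\zeta(x-r/\ell)\,dr\,dx\;\to\;t\int\zeta\xi.$$
The functions $\ell\Delta_t(\ell\,\cdot)$ are bounded in $L^2(\rho)$ by (14), so they converge weakly to $t\xi$.

Moreover $\Delta_t(\ell x)\to0$ locally uniformly on $U$, and $\Omega(y)\sim y^2/2$ at zero. Weak lower semicontinuity on compact subsets of $U$ gives
$$\liminf\int\rho\,\ell^2\,\Omega(\Delta_t(\ell x))\,dx\ge\frac{t^2}2\int\rho\xi^2.$$
By Fatou's lemma over $J$, the third term of (16) has lower limit at least $A\int\rho\xi^2$.

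*Step 5: the fourth term of (16).* For $K\in C_c^\infty(\mathbb R)$, put $\psi=(K''+\lambda K')/p$. A function $F\in L^2(p)$ is orthogonal to all such $\psi$ exactly when $F''=\lambda F'$ as a distribution, that is, when $F\in\mathcal E$. These $\psi$ are therefore dense in $\mathcal E^\perp$, which contains $\dot u$. Since $\dot u''-\lambda\dot u'=u'$,
$$c:=\mathbb E[\psi\dot u]=\int Ku'.$$
Fix $K$ with $c>0$, and define the smooth function
$$\tilde f(\theta)=-e^{-\lambda\theta}\int K'(z)H(\theta+z)\,dz.$$
Then
$$\tilde f'=e^{-\lambda\theta}\,\mathbb E[\psi(\varepsilon)H(\theta+\varepsilon)],\qquad\tilde f-cf=e^{-\lambda\theta}\,\mathbb E\big[(-K'/p-cs)(\varepsilon)\,H(\theta+\varepsilon)\big].$$
Both test functions are orthogonal to $\mathcal E$. By (13),
$$|\tilde f'|\le\|\psi\|\,\eta f,\qquad|\tilde f-cf|\le C_K\,\eta f.$$

Fix a compact subinterval of $U$. By (15) and (17), the function $\tilde\chi(x)=\log(\tilde f(\ell x)/c)$ is defined there for large $\ell$, and uniformly on that interval
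$$\tilde\chi-\chi\to0,\qquad|\tilde\chi'|\le(1+o(1))\,\frac{\|\psi\|}{c}\,N.$$
The second relation bounds $\tilde\chi'$ in $L^2$, and the first identifies its weak limit as $\xi$. Lower semicontinuity and exhaustion of $U$ give
$$\liminf\int\rho N^2\ge\frac{c^2}{\|\psi\|^2}\int\rho\xi^2.$$
As $\psi\to\dot u$, the factor $c^2/\|\psi\|^2$ tends to $B$.

*Step 6: conclusion.* Inserting Steps 3 to 5 into (16),
$$\liminf\Gamma_\ell\ge\int\big[(A+B)\rho\xi^2-A\rho'\xi\big]=(A+B)\int\rho\Big(\xi-\alpha\frac{\rho'}\rho\Big)^2-\frac{A^2\,\mathcal I(\rho)}{4(A+B)}.$$
This proves (i).

If $H_\ell$ attains (3), every weak limit $\xi$ equals $\alpha\rho'/\rho$. Then $\chi$ converges locally uniformly to $\alpha\log\rho$, up to additive constants. By (15) and (17), there are $c_\ell'>0$ with $c_\ell'f(\ell x)\to\rho(x)^\alpha$ locally uniformly on $U$.

By (12) and (17), the left side of (11) converges to $u$ in $L^2(p)$, uniformly for $\theta/\ell$ in compact subsets of $U$. It is monotone and $u$ is continuous, so it also converges pointwise, with the same uniformity. Hence
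$$H_\ell(\theta+t)-H_\ell(\theta)=(1+o(1))\,f(\theta)\,e^{\lambda\theta}\big(u(t)-u(0)\big),$$
which is (iii). □

### Proposition 1

*(i)* Here $u(z)=z$ and $\dot u(z)=(z^2-1)/2$, so $V_0=1$ and $B=(2+\kappa)/4$. Kolmogorov's representation of an infinitely divisible law with mean zero and variance one is
$$\log\hat p(t)=\mathbb E\big[(e^{\mathrm it\Xi}-1-\mathrm it\Xi)/\Xi^2\big]$$
for some random variable $\Xi$. An infinitely divisible law has a finite fifth absolute moment exactly when its Lévy measure does outside the unit interval (Sato, 1999, Theorem 25.3). Hence $\mathbb E|\Xi|^3<\infty$. Comparing cumulants gives $\mathbb E\Xi=0$ and $\mathbb E\Xi^2=\kappa$. By Fubini's theorem,
$$\mathbb Ee^{\mathrm it\varepsilon^*}=-\frac{\hat p'(t)}t=\hat p(t)\,\mathbb E\frac{e^{\mathrm it\Xi}-1}{\mathrm it\Xi}.$$
So D holds with $J$ equal to $\Xi$ times an independent uniform variable on $[0,1]$, and $A=\kappa/3$.

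*(ii)* Assumptions N and D are preserved by nonconstant affine maps, so take $\varepsilon=\log(G_a/G_b)$. Its density is proportional to $e^{az}(1+e^z)^{-a-b}$, which satisfies N. Its moment generating function is
$$M(t)=\frac{\Gamma(a+t)\Gamma(b-t)}{\Gamma(a)\Gamma(b)},\qquad-a<t<b.$$
Define the symmetric analytic function
$$C(r,t)=\frac1{rt}\Big(\frac{M(r+t)}{M(r)M(t)}-1\Big),$$
so that $V(r)=C(r,r)$.

The function $V$ tends to infinity at both ends of $(-a/2,b/2)$. If $b>2$, then $C(1,t)=(a+b-1)/(a(b-1-t))$, so $V'(1)>0$. By reflection, $V'(-1)<0$ if $a>2$. Hence $V$ has a stationary point $\lambda\in(-1,1)\cap(-a/2,b/2)$. By reflection we may assume $\lambda\ge0$.

If $\lambda=0$, then the third cumulant, which equals $V'(0)$, vanishes. Logarithms of gamma variables are infinitely divisible (Steutel & van Harn, 2004), so part (i) applies after standardization.

Now let $0<\lambda<1$. The moment condition in D holds because $2\lambda<b$. For $-a<t<b-\lambda$, write $M(\lambda+t)/(M(\lambda)M(t))=P_1(t)P_2(t)$, where
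$$P_1(t)=\frac{\Gamma(a+\lambda+t)\Gamma(a)}{\Gamma(a+t)\Gamma(a+\lambda)},\qquad P_2(t)=\frac{\Gamma(b-\lambda-t)\Gamma(b)}{\Gamma(b-t)\Gamma(b-\lambda)}.$$
We have $P_2(t)=\mathbb Ee^{tR}$, where $R\ge0$ is minus the logarithm of a $\mathrm{Beta}(b-\lambda,\lambda)$ variable. Thus
$$\frac{P_2(t)-1}t=\int_0^\infty e^{ty}\,\mathbb P(R>y)\,dy.$$
The beta integral and an integration by parts give, for $x>0$,
$$\frac{\Gamma(x+\lambda)}{\Gamma(x)}=\frac\lambda{\Gamma(1-\lambda)}\int_0^\infty(1-e^{-xr})\,\frac{e^{-\lambda r}}{(1-e^{-r})^{1+\lambda}}\,dr.$$
Subtracting the values at $x=a+t$ and $x=a$ shows that $(P_1(t)-1)/t$ is a positive mixture of the functions $\int_0^re^{-ty}dy$. Therefore
$$\lambda\,C(\lambda,t)=P_2(t)\,\frac{P_1(t)-1}t+\frac{P_2(t)-1}t$$
is the two-sided Laplace transform of a positive measure, on an open interval that contains $\lambda$.

It follows that $t\mapsto C(\lambda,\lambda+t)/C(\lambda,\lambda)$ is, near zero, the moment generating function of a random variable $J$. All moments of $J$ are finite, and $\mathbb EJ=V'(\lambda)/(2V(\lambda))=0$. Finally, Lemma 1(i) gives $\int K_u(z)e^{tz}dz=M(t)C(\lambda,t)$. Hence $\mathbb Ee^{t\varepsilon^*}=\mathbb Ee^{t\varepsilon_\lambda}\,\mathbb Ee^{tJ}$ near zero, which is D. □

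### Corollaries 1 and 2

For Corollary 1, put $\ell=1/\sigma$, $\theta=\ell\vartheta$ and $T(z)=T_0(\sigma z)$. Then, uniformly on the support,
$$\tau'(\theta)=\sigma\,\mathbb ET_0'(\vartheta+\sigma\varepsilon)=\sigma T_0'(\vartheta)\,(1+O(\sigma^2)).$$
The density of $\vartheta(X)$ is $(qv^{1/2})\circ T_0$. So $\rho$ is regular, and the normalized error weight is $\tilde\rho_\ell=\rho_\ell\,(1+O(\ell^{-2}))$. The transform $T_0^{-1}$ has $V_H\equiv1$. By Theorem 1, the ratio of limiting risks is therefore $\inf_H\mathcal R_{\tilde\rho_\ell}[H]$.

If either of $\mathcal R_{\tilde\rho_\ell}[H]$ and $\mathcal R_{\rho_\ell}[H]$ is at most $1+O(\ell^{-2})$, so is the other. Step 3 of the proof of Theorem 2 then gives $\int\rho_\ell\eta^2=O(\ell^{-2})$. By (4) and (12), $|V_H-1|\le C(\eta+\eta^2)$. Hence the two functionals differ by
$$\int(\tilde\rho_\ell-\rho_\ell)(V_H-1)=O(\ell^{-3}).$$
Theorem 2(i) and Proposition 1(i) now give the stated risk, since $A^2/(4(A+B))=\kappa^2/(18+21\kappa)$.

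Summing the unit increments in Theorem 2(iii) and using monotonicity shows that $h\circ T_0$, after affine normalization, converges to a primitive of $\rho^\alpha$. In the variable $y$, this limit has slope proportional to $(qv^{3/2})^\alpha v^{-1/2}$. That is (1) with $t=3\alpha$.

In Corollary 2 we have $\tau(\theta)=e^\theta$ and $W\tau'^2=1$, so the error weight is exactly $\rho_\ell$. Apply Theorems 1 and 2 with Proposition 1(ii). The form of the slope follows from $\rho_\ell(\log y)=y\,q(y)$. □

### Proposition 2

We use a symmetrization familiar from Donsker & Varadhan (1975). The variable $J$ of Proposition 1(i) is symmetric. By the arithmetic–geometric mean inequality,
$$\int\rho\Lambda=\frac12\,\mathbb E\int\Big[\rho(\theta)\frac{f(\theta+J)}{f(\theta)}+\rho(\theta+J)\frac{f(\theta)}{f(\theta+J)}\Big]d\theta\;\ge\;\mathbb E\int\sqrt{\rho(\theta)\rho(\theta+J)}\,d\theta.$$
The right side equals $1-\frac12\mathbb E\int(\sqrt{\rho(\theta+J)}-\sqrt{\rho(\theta)})^2d\theta$. Since $\int((\sqrt\rho)')^2=\mathcal I(\rho)/4$, it is at least $1-\mathbb EJ^2\,\mathcal I(\rho)/8$. Now use $V_H\ge\Lambda^2\ge2\Lambda-1$ and $\mathbb EJ^2=\kappa/3$. □

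### Proposition 3

For $\gamma t<1$ the transform is increasing. By the symmetry of $\varepsilon$,
$$m_H'(\theta)=1+\gamma t\,\hat p(t)\cos t\theta,\qquad\operatorname{Var}H(\theta+\varepsilon)=1-2\gamma\hat p'(t)\cos t\theta+\gamma^2\operatorname{Var}\sin t(\theta+\varepsilon).$$
The last variance has average $(1-\hat p(t)^2)/2$ over a period. Expanding the ratio shows that $V_H$ has average $1+\gamma^2Q(t)/2+O(\gamma^3)$. Since $V_H$ is periodic, this average is $\lim_\ell\mathcal R_{\rho_\ell}[H]$.

With a finite fourth moment, $\hat p(t)^2=1-t^2+(\frac12+\frac\kappa{12})t^4+o(t^4)$, and this expansion may be differentiated once. Substituting gives
$$Q(t)=\frac{6+7\kappa}{12}\,t^4+o(t^4),$$
which is negative for small $t$ when $\kappa<-6/7$. One such law is a random sign plus a small independent logistic variable, standardized.

Add to that law an independent symmetric variable equal to $\pm r$ with total probability $r^{-3}$, and to $0$ otherwise. Standardize again. Convolution preserves N, and all moments remain finite. As $r\to\infty$, the added variance tends to zero, so $Q(t)$ converges to its previous negative value, while $\kappa\to\infty$. □

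### Proposition 4

The prediction lies between the smallest and the largest neighboring target. By dominated convergence, the risk tends to $\mathbb E(\hat y-\mu)^2$, where $\hat y=h^{-1}\big(k^{-1}\sum_{i\le k}h(\mu+\sigma\varepsilon_i)\big)$.

Let $\bar\varepsilon$ be the mean of the $\varepsilon_i$, and let $M_j=k^{-1}\sum_i(\varepsilon_i-\bar\varepsilon)^j$. When $\sigma\max_i|\varepsilon_i|\le1$, Taylor's formula gives
$$\hat y-\mu=\sigma\bar\varepsilon+\tfrac12\sigma^2\phi'M_2+\sigma^3\big[\tfrac12\phi''\bar\varepsilon M_2+\tfrac16(\phi''+\phi'^2)M_3\big]+O\big(\sigma^4\max_i|\varepsilon_i|^4\big),$$
with the derivatives evaluated at $\mu$. The square thus equals its fourth-order Taylor polynomial up to $O(\sigma^5\max_i|\varepsilon_i|^5)$. The same bound holds on the complementary event, because $|\hat y-\mu|\le\sigma\max_i|\varepsilon_i|$.

The standard sample-moment identities are $\mathbb E[\bar\varepsilon M_2]=0$ and
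$$\mathbb E[\bar\varepsilon^2M_2]=\frac{(k-1)(k+\kappa)}{k^3},\qquad\mathbb E[\bar\varepsilon M_3]=\frac{(k-1)(k-2)\kappa}{k^3},$$
$$\mathbb EM_2^2=\frac{(k-1)\big(k(k+1)+(k-1)\kappa\big)}{k^3}.$$
The coefficient of $\sigma^4$ in the risk is therefore
$$\frac{k-1}{k^3}\int q\,\Big[\Big(k+\frac{(k+1)\kappa}3\Big)\phi''+D_k\,\phi'^2\Big].$$
Since $\kappa\ge-2$, we have $12D_k\ge3k^2-11k+22>0$. Integrating by parts and completing the square gives the stated form. □
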